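# Consistency of Multiscale Euclidean Network Trajectories: One Perturbation Inequality, Used Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezoe and Hisano describe a dynamic network by trace and mode-wise trajectories of time, and their main theorem states that a modified unfolded spectral embedding recovers these trajectories consistently. We give a short, self-contained proof. Both the node embedding and the final multidimensional scaling step compute the principal component scores of a matrix. One inequality for such scores, derived from the Eckart–Young theorem, therefore controls both stages. The proof needs no earlier result on spectral embeddings, and its only concentration tool is the scalar Hoeffding inequality. For $n$ nodes and $T\le n$ snapshots, it bounds the trajectory error by $O\big(T^{3/2}\sqrt{(T+\log n)/n}\big)$. This implies the original bound $O(T^{3/2}\log n/\sqrt n)$, which was proved for $T=O((\log n)^{1/3})$.

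## 1 Introduction

A sequence of networks is easier to read once each snapshot is drawn as a point on a low-dimensional curve. To use that curve for inference, one must know that the curve computed from the observed graphs is close to the one defined by the underlying model. This paper asks how much machinery such a guarantee requires.

Unfolded adjacency spectral embedding (UASE) embeds all snapshots through one singular value decomposition (SVD) [1, 2]. Euclidean mirrors apply classical multidimensional scaling (CMDS) to distances between snapshots [3, 4]. The Multiscale Euclidean Network Trajectories (MENT) of Ezoe and Hisano [5] combine the two ideas. The model, the estimator and the original consistency theorem [5, Theorem 3.2] are theirs, and theirs is the only earlier proof of that theorem known to us. It passes through nine auxiliary lemmas and propositions. Along the way it imports three spectral estimates from [1], invokes the matrix Bernstein inequality, and expands the eigenvectors and square-rooted eigenvalues of a perturbed Gram matrix.

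A separate literature treats the truncated SVD as a nearest-point map. Federer [6, §4.8] proved Lipschitz bounds for projections onto sets of positive reach. Barber and Ha [7] obtained the underlying inner-product inequality for rank constraints, and Breiding and Vannieuwenhoven [8] computed the condition number of low-rank approximation. Related bounds appear in [9, 10] for truncated SVDs and in [11] for CMDS. Our key lemma combines the nearest-point argument with orthogonal Procrustes alignment [12, 13]. We claim no novelty for either ingredient, and we prove the lemma in full.

The simplification comes from how the lemma is used. The modified UASE is a score matrix of the rescaled, transposed unfolded adjacency matrix, so one application recovers the node embeddings. Next, orthonormalizing the anchor matrix produces finite matrices whose second moments are *exactly* those of the population. The population and estimated trajectories are then score matrices of two nearby point configurations in the same space, and a second application finishes the proof. No perturbation bound for squared distances or for the CMDS Gram matrices is needed.

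The same argument also weakens the hypotheses. The number of snapshots may be as large as $n$, the dynamic positions may be degenerate, and the CMDS eigengap enters only through its relative size.

## 2 Second-Moment Geometry

This section recalls the setting of [5].

### 2.1 Setup and generative model

Fix a dimension $d$ and a constant $\beta$. All other model quantities may depend on $n$. Let $\chi\in\mathbb R^d$ be a random anchor vector. For $t\in\mathcal T=\{1,\dots,T\}$, let $\phi(t)=B(t)\chi$ with $B(t)$ deterministic and symmetric. Assume $\|\chi\|,\|\phi(t)\|\le\beta$ almost surely.

The rows of $X\in\mathbb R^{n\times d}$ are independent copies of $\chi$. Put
$$Y(t)=XB(t),\qquad P(t)=XY(t)^\top,$$
and assume that the entries of $P(t)$ lie in $[0,1]$. Given $X$, the symmetric adjacency matrix $A(t)$ has independent $\mathrm{Bernoulli}(P_{ij}(t))$ entries above the diagonal. Its diagonal entries may be zero or any other values in $[0,1]$. The unfolded matrices are
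$$A=[A(1)\mid\cdots\mid A(T)],\qquad P=[P(1)\mid\cdots\mid P(T)]=XY^\top,$$
where $Y\in\mathbb R^{nT\times d}$ has row blocks $Y(t)$.

**Assumption 2.1 (Anchor isotropy).** $\mathbb E[\chi\chi^\top]=I_d$.

The model of [5] also has invertible $\mathbb E[\phi(t)\phi(t)^\top]$ and conditionally independent snapshots. We use neither property.

### 2.2 Distances and shared modes

For a set of time pairs $\mathcal S\subseteq\mathcal T^2$, define
$$M(t,s)=\mathbb E\big[(\phi(t)-\phi(s))(\phi(t)-\phi(s))^\top\big],\qquad \mathcal M=\sum_{(t,s)\in\mathcal S}M(t,s).$$
Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\mathcal M$ for the eigenvalues $\lambda_1(\mathcal M)\ge\dots\ge\lambda_d(\mathcal M)$. The trace and mode-wise distances are given by
$$d_{\rm tr}(t,s)^2=\operatorname{tr}M(t,s),\qquad d_k(t,s)^2=u_k^\top M(t,s)u_k.$$
The first $k_{\max}\le d$ modes are analyzed individually.

**Assumption 2.2 (Separated modes).** For some $\delta=\delta_n>0$ and all $k\le k_{\max}$,
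$$\lambda_k(\mathcal M)-\lambda_{k+1}(\mathcal M)\ge\delta,\qquad\text{with }\lambda_{d+1}(\mathcal M):=-\infty.$$

### 2.3 Euclidean temporal trajectories

Let $J=I_T-T^{-1}\mathbf 1\mathbf 1^\top$. For $\rho\in\{\mathrm{tr},1,\dots,d\}$, the matrix
$$E_\rho=-\tfrac12J\,[d_\rho(t,s)^2]_{t,s\in\mathcal T}\,J$$
is positive semidefinite. Choose $1\le c\le\operatorname{rank}E_\rho$. Let $\Lambda$ be the diagonal matrix of the $c$ largest eigenvalues of $E_\rho$, and let $Q$ hold corresponding orthonormal eigenvectors. The trajectory $\psi_\rho(t)\in\mathbb R^c$ is the $t$th row of $\Psi_\rho=Q\Lambda^{1/2}$.

## 3 Estimation and Consistency

As in [5], "$\xi_n=O(f_n)$ a.s." means that for every $a>0$ there is a constant $C_a$ such that $\Pr(|\xi_n|\le C_af_n)\ge1-n^{-a}$ for all large $n$.

### 3.1 Modified UASE

Let $\hat U\hat\Sigma\hat V^\top$ be a rank-$d$ truncated SVD of $A$. The modified UASE is $\hat Y=n^{-1/2}\hat V\hat\Sigma$, with $n\times d$ row blocks $\hat Y(t)$.

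**Theorem 3.1 (Recovery of the dynamic positions).** Suppose Assumption 2.1 holds and $T\le n$. There is a random $W\in\mathbb O(d)$ such that
$$\max_{t\in\mathcal T}\|\hat Y(t)-Y(t)W\|_F=O\big(\sqrt{T+\log n}\big)\qquad\text{a.s.}$$

This contains [5, Theorem 3.1], which gives $O(\log n)$ in operator norm for $T=O((\log n)^{1/3})$. The proof is in Appendix C.

### 3.2 Trajectory estimation

Set
$$\hat M(t,s)=n^{-1}\big(\hat Y(t)-\hat Y(s)\big)^\top\big(\hat Y(t)-\hat Y(s)\big).$$
Repeating Sections 2.2 and 2.3 with $\hat M$ in place of $M$, and with the same $c$, defines $\hat{\mathcal M}$, $\hat u_k$, $\hat d_\rho$, $\hat E_\rho$, $\hat\Psi_\rho$ and $\hat\psi_\rho$. Ties between eigenvalues may be broken arbitrarily, and zero eigenvalues give zero coordinates.

**Theorem 3.2 (Recovery of the trajectories).** Suppose Assumptions 2.1 and 2.2 hold, $T\le n$, and $|\mathcal S|/\delta=O(1)$. Let $\rho\in\{\mathrm{tr},1,\dots,k_{\max}\}$, and let $1\le c\le\operatorname{rank}E_\rho$ satisfy $\lambda_c(E_\rho)>\lambda_{c+1}(E_\rho)$. Put
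$$\kappa=\frac{\lambda_c(E_\rho)}{\lambda_c(E_\rho)-\lambda_{c+1}(E_\rho)},\qquad \varepsilon=\sqrt{\frac{T+\log n}{n}}.$$
There is a random $R_\rho\in\mathbb O(c)$ such that
$$\Big(\sum_{t=1}^T\|\hat\psi_\rho(t)-R_\rho\psi_\rho(t)\|^2\Big)^{1/2}=O\big(\kappa\,T^{1/2}\varepsilon\big)\qquad\text{a.s.}$$
In particular, if $\lambda_c(E_\rho)-\lambda_{c+1}(E_\rho)\ge\gamma$ for a constant $\gamma>0$, the error is $O(T^{3/2}\varepsilon)$ a.s.

The main theorem of [5] assumes this constant gap together with $T=O((\log n)^{1/3})$, and it concludes that the error is $O(T^{3/2}\log n/\sqrt n)$ a.s. In that range, Theorem 3.2 is smaller by a factor $\sqrt{\log n}$. It continues to give the original rate up to $T=O((\log n)^2)$. If the whole positive spectrum of $E_\rho$ is retained, then $\kappa=1$ and no lower bound on its eigenvalues is needed. The proof is in Appendix D.

## 4 Conclusion

The MENT estimator computes principal component scores twice, and its consistency follows from the stability of that one operation. The argument uses the fact that trace and mode-wise distances are Euclidean, so it does not cover the maximum directional variation distance of [3]. We do not claim that the dependence on $T$ is optimal.

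## A Appendix Guide and Notation

Appendix B proves the perturbation inequality. Appendix C applies it to the node embeddings, and Appendix D applies it to the trajectories.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle K,K'\rangle=\operatorname{tr}(K^\top K')$. Singular values $\sigma_j$ are listed in decreasing order and padded with zeros. Matrix decompositions are chosen measurably, and $n\ge d$ throughout. Only the following textbook facts are used without proof.

- **Eckart–Young.** Any rank-$c$ truncated SVD of $K$ minimizes $\|K-K'\|_F$ over matrices $K'$ of rank at most $c$.
- **Trace duality.** $\langle K,K'\rangle\le\|K\|_2\|K'\|_*$, and $\|K'\|_*\le\sqrt{\operatorname{rank}K'}\,\|K'\|_F$.
- **Weyl.** For symmetric matrices, $|\lambda_k(K)-\lambda_k(K')|\le\|K-K'\|_2$.
- **Hoeffding.** A sum of independent centered variables, confined to intervals of lengths $\ell_i$, exceeds $r>0$ with probability at most $\exp(-2r^2/\sum_i\ell_i^2)$.
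- **Nets** [14, Chapter 4]. There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|K\|_2\le2\max_{x,y\in\mathcal N}x^\top Ky$ for every $K\in\mathbb R^{n\times n}$.

## B Perturbation of Principal Component Scores

Let $F\in\mathbb R^{p\times q}$ and $1\le c\le\min(p,q)$. Call $Z\in\mathbb R^{p\times c}$ a *rank-$c$ score matrix* of $F$ if $ZU^\top$ equals a rank-$c$ truncated SVD of $F$ for some $U\in\mathbb R^{q\times c}$ with orthonormal columns.

**Lemma B.1 (Stability of scores).** Let $Z,\hat Z$ be rank-$c$ score matrices of $F,\hat F\in\mathbb R^{p\times q}$. If $\sigma_{c+1}(F)\le\theta\,\sigma_c(F)$ for some $0\le\theta<1$, then there is $R\in\mathbb O(c)$ with
$$\|\hat Z-ZR\|_F\le\frac{3\sqrt c}{1-\theta}\,\|\hat F-F\|_2.$$

*Proof.* Write the two truncations as $F_c=ZU^\top$ and $\hat F_c=\hat Z\hat U^\top$. Set $D=\hat F_c-F_c$ and $N=F-F_c$.

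By Eckart–Young, $\|\hat F-F_c-D\|_F\le\|\hat F-F_c\|_F$. Expanding the squares gives
$$\|D\|_F^2\le2\langle\hat F-F,D\rangle+2\langle N,D\rangle.\tag{1}$$
If $\theta>0$, dividing the discarded singular values of $F$ by $\theta$ leaves them at most $\sigma_c(F)$. Thus $F_c$ is also a truncated SVD of $F_c+N/\theta$. Eckart–Young now gives $\|N/\theta\|_F\le\|N/\theta-D\|_F$, that is,
$$2\langle N,D\rangle\le\theta\|D\|_F^2.\tag{2}$$
If $\theta=0$, then $N=0$ and (2) is trivial. Since $\operatorname{rank}D\le2c$, (1), (2) and trace duality yield
$$(1-\theta)\|D\|_F\le2\sqrt{2c}\,\|\hat F-F\|_2.$$

It remains to compare the scores. Let $R$ be an orthogonal polar factor of $K=Z^\top\hat Z$. Then $\langle K,R\rangle=\|K\|_*\ge\langle K,U^\top\hat U\rangle$, because $\|U^\top\hat U\|_2\le1$. Hence
$$\begin{aligned}\|\hat Z-ZR\|_F^2&=\|\hat Z\|_F^2+\|Z\|_F^2-2\langle K,R\rangle\\&\le\|\hat Z\|_F^2+\|Z\|_F^2-2\langle K,U^\top\hat U\rangle=\|D\|_F^2.\qquad\blacksquare\end{aligned}$$

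Inequality (2) is the inner-product inequality of [7] for a rank constraint. The lemma does not require the perturbation to be small. When $\operatorname{rank}F\le c$, it applies with $\theta=0$ however small $\sigma_c(F)$ is.

## C Consistency of Modified UASE

The next lemma contains all the probability in the proof.

**Lemma C.1 (Concentration).** Under Assumption 2.1 and $T\le n$,
$$\|n^{-1}X^\top X-I_d\|_2=O\big(\sqrt{\log n/n}\big),\qquad\|A-P\|_2=O\big(\sqrt{nT}\big)\qquad\text{a.s.}$$

*Proof.* The matrix $n^{-1}X^\top X$ has mean $I_d$, and each of its $d^2$ entries is an average of $n$ independent variables in $[-\beta^2,\beta^2]$. By Hoeffding, an entry deviates from its mean by more than $\beta^2\sqrt{2(a+1)\log n/n}$ with probability at most $2n^{-a-1}$. A union bound gives the first claim.

For the second, condition on $X$ and let $N$ be the off-diagonal part of $A(t)-P(t)$. For unit vectors $x,y$,
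$$x^\top Ny=\sum_{i<j}N_{ij}(x_iy_j+x_jy_i),\qquad\sum_{i<j}(x_iy_j+x_jy_i)^2\le2.$$
Hoeffding gives $\Pr(x^\top Ny>3\sqrt n)\le e^{-9n}$, and a union bound over $\mathcal N^2$ gives
$$\Pr(\|N\|_2>6\sqrt n)\le81^ne^{-9n}\le e^{-4n}.$$
The diagonal part of $A(t)-P(t)$ has norm at most $1$. Outside an event of probability $Te^{-4n}\le ne^{-4n}$, we therefore have
$$\|A-P\|_2^2\le\sum_t\|A(t)-P(t)\|_2^2\le49\,nT.\qquad\blacksquare$$

*Proof of Theorem 3.1.* Take a polar decomposition $n^{-1/2}X=UH$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $H=(n^{-1}X^\top X)^{1/2}$. Since $|h-1|\le|h^2-1|$ for $h\ge0$, Lemma C.1 gives
$$\|H-I_d\|_2=O\big(\sqrt{\log n/n}\big)\qquad\text{a.s.}\tag{3}$$

The matrix $n^{-1/2}P^\top=(YH)U^\top$ has rank at most $d$, so $YH$ is a rank-$d$ score matrix of it. By definition, $\hat Y$ is a rank-$d$ score matrix of $n^{-1/2}A^\top$. Lemma B.1 with $\theta=0$ provides $W\in\mathbb O(d)$ such that
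$$\|\hat Y-YHW\|_F\le3\sqrt{d/n}\,\|A-P\|_2=O(\sqrt T)\qquad\text{a.s.}$$
Using $\|Y(t)\|_F\le\beta\sqrt n$ and (3), we conclude that
$$\max_t\|\hat Y(t)-Y(t)W\|_F\le\|\hat Y-YHW\|_F+\beta\sqrt n\,\|H-I_d\|_2=O\big(\sqrt{T+\log n}\big)\quad\text{a.s.}\qquad\blacksquare$$

## D Recovery of Geometry and Trajectories

*Proof of Theorem 3.2.* Keep $U$, $H$ and $W$ from Appendix C. All $O(\cdot)$ bounds below hold a.s., simultaneously for all times. Note that $\varepsilon\le\sqrt2$.

**Step 1: An exact finite copy of the population geometry.** Define
$$L(t)=UB(t),\qquad\hat L(t)=n^{-1/2}\hat Y(t)W^\top.$$
Isotropy gives $M(t,s)=(B(t)-B(s))^2$ and $\|B(t)\|_F^2=\mathbb E\|\phi(t)\|^2\le\beta^2$. As $U^\top U=I_d$, we have $\|L(t)\|_F\le\beta$ and
$$\begin{aligned}M(t,s)&=(L(t)-L(s))^\top(L(t)-L(s)),\\W\hat M(t,s)W^\top&=(\hat L(t)-\hat L(s))^\top(\hat L(t)-\hat L(s)).\end{aligned}\tag{4}$$
Moreover, $n^{-1/2}Y(t)-L(t)=U(H-I_d)B(t)$. Theorem 3.1 and (3) therefore give
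$$\max_t\|\hat L(t)-L(t)\|_F=O(\varepsilon).\tag{5}$$

**Step 2: Recovery of the shared modes.** This step is needed only when $\rho=k\le k_{\max}$. It is the one-vector Davis–Kahan argument (compare [15]), written out in full.

By (4), (5) and $\|L(t)\|_F\le\beta$, we have $\|W\hat M(t,s)W^\top-M(t,s)\|_2=O(\varepsilon+\varepsilon^2)=O(\varepsilon)$. Summing over $\mathcal S$ gives
$$\eta:=\|W\hat{\mathcal M}W^\top-\mathcal M\|_2=O(|\mathcal S|\varepsilon).$$
Let $v=\pm W\hat u_k$, with the sign chosen so that $\alpha=v^\top u_k\ge0$. Then $v$ is a unit eigenvector of $W\hat{\mathcal M}W^\top$, and by Weyl its eigenvalue is within $\eta$ of $\lambda_k(\mathcal M)$. By Assumption 2.2, every other eigenvalue of $\mathcal M$ is at least $\delta$ away from $\lambda_k(\mathcal M)$. Expanding $v$ in the basis $u_1,\dots,u_d$ gives
$$\delta\sqrt{1-\alpha^2}\le\|(\mathcal M-\lambda_k(\mathcal M)I_d)v\|\le2\eta.$$
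Since $\|v-u_k\|^2=2(1-\alpha)\le2(1-\alpha^2)$ and $|\mathcal S|/\delta=O(1)$, it follows that
$$\|v-u_k\|=O(\varepsilon).\tag{6}$$

**Step 3: Trajectories as score matrices.** Define the vectors
$$\big(g(t),\hat g(t)\big)=\begin{cases}\big(\operatorname{vec}L(t),\ \operatorname{vec}\hat L(t)\big),&\rho=\mathrm{tr},\\ \big(L(t)u_k,\ \hat L(t)v\big),&\rho=k.\end{cases}$$
Then $\|g(t)\|\le\beta$, and (5) and (6) give $\max_t\|\hat g(t)-g(t)\|=O(\varepsilon)$. By (4),
$$d_\rho(t,s)=\|g(t)-g(s)\|,\qquad\hat d_\rho(t,s)=\|\hat g(t)-\hat g(s)\|.$$

Let $G$ and $\hat G$ have rows $g(t)^\top$ and $\hat g(t)^\top$, and put $F=JG$ and $\hat F=J\hat G$. Expanding the squared distances and using $J\mathbf 1=0$ gives the classical identities [16]
$$E_\rho=FF^\top,\qquad\hat E_\rho=\hat F\hat F^\top.$$
Each $g(t)$ is the image of $B(t)$ under the same linear map, so $c\le\operatorname{rank}F\le d^2$. Any ordered orthonormal eigenbasis of $FF^\top$ can serve as the left singular basis of $F$, with $\sigma_j(F)^2=\lambda_j(E_\rho)$, and likewise for $\hat F$. Thus $\Psi_\rho$ and $\hat\Psi_\rho$ are rank-$c$ score matrices of $F$ and $\hat F$, even if $\hat E_\rho$ has tied or zero eigenvalues.

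Apply Lemma B.1 with $\theta=\sigma_{c+1}(F)/\sigma_c(F)$, for which $1/(1-\theta)\le2/(1-\theta^2)=2\kappa$. Since $\|J\|_2\le1$, there is $R\in\mathbb O(c)$ with
$$\|\hat\Psi_\rho-\Psi_\rho R\|_F\le6d\kappa\,\|\hat G-G\|_F=O\big(\kappa\,T^{1/2}\varepsilon\big).$$
This is the first assertion, with $R_\rho=R^\top$. Finally, $\lambda_c(E_\rho)\le\|G\|_F^2\le\beta^2T$. A gap of at least $\gamma$ therefore gives $\kappa\le\beta^2T/\gamma$, and the error is $O(T^{3/2}\varepsilon)$. $\blacksquare$
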